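# Testing a common invariant subspace of multilayer networks with fewer edges than nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for multilayer networks assume that the layers share an invariant subspace. We determine how many edges are needed to test this assumption. We consider a fixed number $L$ of layers on $n$ nodes, each generated by a kernel of known fixed rank $K$, and attach to every null model an index $s\in\{1,2,\dots,\infty\}$ defined through rooted trees. Suppose that the kernels are bounded above and away from zero, the latent positions are i.i.d., and all average degrees have order $\rho\to0$. Against nearby alternatives of the same rank, the minimax rate for the squared distance between the subspaces is then $1/(\sqrt n\,\rho^{s})$. Thus testing becomes possible at $n^{1-1/(2s)}$ edges, when almost every node is still isolated. If $s=\infty$, then $o(n)$ edges never suffice. For almost every block model, $s$ is the least integer such that at least $K$ rooted trees with $L$ edge colours have at most $s$ vertices. With two layers, the threshold is $n^{1/2}$ edges in rank 1, $n^{3/4}$ in ranks 2–3, and $n^{5/6}$ in ranks 4–10. An explicit test built from the trees with at most $s$ vertices attains the rate and has a standard normal null limit above the threshold. We also find the rate for layers with unequal vanishing degrees.

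**MSC2020:** 62G10, 05C80. **Keywords:** multilayer graphs, common subspace, minimax testing, rooted trees.

## 1. Introduction

A multilayer network records several kinds of relation among one set of objects, with one graph for each relation. The layers may have very different densities, and some of them may contain only a few edges.

A standard way to combine the layers is to assume that their expected adjacency matrices have the same column space. This is the common invariant subspace model of Arroyo et al. [2]. Estimation of the subspace is studied in [1, 2], and the grouping of layers by subspace in [15].

Yuan and Yao [19] proposed to test the assumption. Their Weighted Degree Difference Test (WDDT) treats layers of rank one, and its theory requires growing degrees. Yao [18] gave an empirical likelihood version, also in rank one. Brahma, Agterberg and Chen [7] treat two layers of general rank by comparing estimated projections. For average degree $\rho$, they obtain a Gaussian limit when $\rho\gg\log n$. When $\rho\gg\sqrt n$, their data-driven test attains the minimax rate $1/(\sqrt n\rho)$ for the squared distance. Gangrade et al. [9] reach bounded degrees in the symmetric two-block model, and they show that testing is impossible in that model when the degree vanishes.

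These results suggest that the problem needs at least of order $n$ edges. One feature of [19] suggests otherwise. The noise level of the WDDT is of order $1/(\sqrt n\rho)$, and this expression stays small until only $\sqrt n$ edges remain. We therefore ask how many edges are really needed in rank $K$.

We answer this question for fixed $K$ and $L$, at every null model with i.i.d. latent positions whose kernels are bounded above and away from zero. The alternatives are the nearby models of the same rank.

1. For arbitrary vanishing degrees, we find the minimax separation rate at each such model. For degrees of a common order $\rho$, it is $1/(\sqrt n\rho^s)$, where $s$ is an explicit index of the model. The rate $1/(\sqrt n\rho)$ of denser networks thus fails in every rank $K\ge2$.
2. We compute the index for almost every block model, degree-corrected block model and Dirichlet mixed-membership model. It depends only on $K$ and $L$, through the enumeration of rooted trees, and it is finite. For these models $o(n)$ edges suffice in every rank.
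3. We give a polynomial-time test that attains the rate, together with conditions for a standard normal null limit. Above the threshold, the same construction consistently estimates the principal angles between the subspaces.

Several ingredients have precedents. Bickel, Chen and Levina [4] fit network models by tree counts, with degrees bounded below and under a linear independence condition related to ours. Tree densities of sparse kernels are studied in [5]. Spectra can be estimated from fewer data than eigenvectors [11, 12]. Collision counts and moment matching govern sublinear distribution testing [3, 17]. We also use diagonal deletion as in [13], sample splitting as in [9], trailing eigenvalues as in rank tests [16], and random sign perturbations as in [10]. The triangular factorization of homomorphism counts is due to Lovász [14]; see [8] for trees.

Section 2 gives the model, the test, the theorems and some examples. Section 3 contains the proofs. The paper is theoretical and reports no simulations.

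**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $a_+=a\vee0$. These operations and inequalities act coordinatewise on vectors. The symbols $O,o,\Theta,O_P,o_P$ have their usual meanings, and "w.h.p." means with probability tending to one. The norm $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm. The $k$th largest eigenvalue and singular value are $\lambda_k(\cdot)$ and $\sigma_k(\cdot)$.

## 2. Main result

Fix integers $K\ge1$ and $L\ge2$.

**Definition 2.1.** A *model with constant $M$* is a family $w=(w_1,\dots,w_L)$ of kernels on a probability space $(\Omega,\mu)$ such that
$$
w_l(x,y)=\phi_l(x)^\top R_l\,\phi_l(y),\qquad 0\le w_l\le M,\qquad \iint w_l\,d\mu\,d\mu=1 .
$$
Here $\int\phi_l\phi_l^\top d\mu=I_K$, and $R_l$ is a symmetric matrix with $\|R_l^{-1}\|\le M$. The model is *positive* if also $w_l\ge1/M$ for all $l$.

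The latent positions $x_1,\dots,x_n$ are independent, and their laws have average $\mu$. Given the positions, the edges are independent with
$$
\mathbb P(A_{l,ij}=1)=\frac{\rho_l}{n}\,w_l(x_i,x_j),\qquad i<j,\ l\in[L],
$$
and $A_{l,ji}=A_{l,ij}$, $A_{l,ii}=0$.

The number $\rho_l$ is asymptotically the average degree of layer $l$. Write $\rho_{\min}$ and $\rho_{\max}$ for the smallest and largest of these. Throughout the paper we assume
$$
n\rho_{\min}\to\infty,\qquad \rho_{\max}=o(\sqrt n). \tag{1}
$$
The definition includes i.i.d. positions. It also includes deterministic probability matrices, by taking $\Omega=[n]$ and $x_i=i$. For $K=1$ the latter case is the model of [19], restricted to edge probabilities at most $M$ times their average.

Let $T_l$ be the integral operator of $w_l$, let $V_l$ be its $K$-dimensional range, and let $\Pi_l$ be the orthogonal projection onto $V_l$. We test
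$$
H_0:\ V_1=\dots=V_L,\qquad H_1:\ V_l\ne V_m\ \text{ for some }l\neq m .
$$
The distance $\Delta_{lm}=\|\Pi_l-\Pi_m\|$ is the sine of the largest principal angle between $V_l$ and $V_m$.

A *tree* $F$ is a finite tree whose edges have colours in $[L]$, considered up to isomorphism. It has $|F|$ edges, and $\mathbf k(F)\in\mathbb N^L$ counts the edges of each colour. We write $\rho_e=\rho_l$ for an edge $e$ of colour $l$. We also write $\rho^{\mathbf a}=\prod_l\rho_l^{a_l}$ and $\rho^F=\rho^{\mathbf k(F)}$.

Each rooted tree $\tau$ defines a function $f_\tau$ on $\Omega$. The single vertex has $f_\tau=1$. If the root is joined by edges of colours $l_1,\dots,l_r$ to the rooted trees $\tau_1,\dots,\tau_r$, then
$$
f_\tau=\prod_{i=1}^r T_{l_i}f_{\tau_i}. \tag{2}
$$
The *weight* of $\tau$ is $\kappa(\tau)=\prod_{e\in\tau}(\rho_e\wedge1)$.

We now define the test. Fix a set $\mathcal T$ of $q\ge K$ rooted trees, called the *dictionary*. Split the nodes into two sets $I$ and $J$ by independent fair coins. For $j\in J$, let $N_j(\tau)$ count the injective maps from the vertices of $\tau$ into $J$ that send the root to $j$ and each edge of colour $l$ to an edge of $A_l$. For $i\in I$ and $j\in J$, put
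$$
Z_j=\left(\frac{N_j(\tau)}{\prod_{e\in\tau}(\rho_e\vee\sqrt{\rho_e})}\right)_{\tau\in\mathcal T}\in\mathbb R^q,
\qquad
a_{ij}=\left(\frac{A_{l,ij}Z_j}{\sqrt{\rho_l}}\right)_{l\in[L]}\in\mathbb R^{Lq}.
$$
Thus $\sum_j a_{ij}$ lists the degrees of $i$, with each neighbour weighted by the trees rooted at it. Define $\hat a_{ij}$ by replacing every $\rho_l$ with $\hat\rho_l=\frac{2}{n-1}\sum_{i<j}A_{l,ij}$, and set $\hat a_{ij}=0$ if some layer is empty. Let
$$
\hat G=\frac1n\sum_{i\in I}\ \sum_{j\ne k\in J}\hat a_{ij}\hat a_{ik}^\top,\qquad
S_n=\sqrt n\sum_{r>K}\lambda_r(\hat G),\qquad
\hat\sigma_n^2=\frac2n\sum_{i\in I}\ \sum_{j\ne k\in J}\big(\hat a_{ij}^\top\hat Q\,\hat a_{ik}\big)^2 ,
$$
where $\hat Q$ projects onto the eigenvectors of the $Lq-K$ smallest eigenvalues of $\hat G$. The *Tree-Weighted Degree Test* rejects $H_0$ when $S_n$ is large.

For $L=2$, the numerator of the WDDT is twice the smaller eigenvalue of a $2\times2$ matrix of normalized two-edge counts. It therefore corresponds to the dictionary that contains only the single vertex.

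The strength of a dictionary is measured by
$$
\gamma_n=\min_{l\in[L]}\ \min_{u\in V_l,\ \|u\|=1}\ \sum_{\tau\in\mathcal T}\kappa(\tau)\langle u,f_\tau\rangle^2 .
$$
In the next two theorems the model may vary with $n$, while $M$ and $\mathcal T$ are fixed.

**Theorem 2.2.** *Suppose that $H_0$ holds.*

*(a) For each $\alpha\in(0,1)$ there is a number $t_\alpha$, depending only on $\alpha,K,L,M,\mathcal T$, such that $\limsup_n\mathbb P(|S_n|>t_\alpha)\le\alpha$.*

*(b) Suppose also that the model is positive, that either $\rho_{\max}\to0$ or $\liminf\gamma_n>0$, and that*
$$
\sqrt n\,\rho_{\min}\Big(\gamma_n\wedge\min_{\tau\in\mathcal T}\kappa(\tau)\Big)\to\infty. \tag{3}
$$
*Then $S_n/\hat\sigma_n$ converges in distribution to $N(0,1)$.*

The rule $S_n>t_\alpha$ therefore controls the level on the whole null hypothesis. Under the conditions of (b), the rule $S_n>z_\alpha\hat\sigma_n$ has asymptotic level exactly $\alpha$, where $z_\alpha$ is the upper normal quantile.

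**Theorem 2.3.** *Fix $l\ne m$.*

*(a) If $\Gamma_n:=\sqrt n\,(\rho_l\wedge\rho_m)\,\gamma_n\Delta_{lm}^2\to\infty$, then $S_n\ge c\,\Gamma_n$ w.h.p. for a constant $c>0$, and $\hat\sigma_n=O_P(1)$. Hence both rules have power tending to one.*

*(b) Let $\hat G_{lm}$ denote the $q\times q$ blocks of $\hat G$. Let the columns of $\hat U_l$ be the $K$ leading unit eigenvectors of $\hat G_{ll}$, each divided by the square root of its eigenvalue. If $\sqrt n(\rho_l\wedge\rho_m)\gamma_n\to\infty$, then $\hat U_l$ and $\hat U_m$ are well defined w.h.p. The singular values of $\hat U_l^\top\hat G_{lm}\hat U_m$ differ by $o_P(1)$ from the cosines of the principal angles between $V_l$ and $V_m$.*

Our main theorem shows that, when the degrees vanish, no test improves on this rate at any fixed positive null model.

**Definition 2.4.** Let $w$ satisfy $H_0$, with common subspace $V$ and projection $\Pi$. Rooted trees $\tau_1,\dots,\tau_K$ form a *tree basis* if $\Pi f_{\tau_1},\dots,\Pi f_{\tau_K}$ span $V$. Put
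$$
\Lambda_n=\sup_{\text{tree bases}}\ \min_{k\le K}\kappa(\tau_k).
$$
The *index* $s$ of $w$ is the least integer such that some tree basis consists of trees with at most $s$ vertices. If no tree basis exists, set $\Lambda_n=0$ and $s=\infty$.

From now on the positions are i.i.d. Fix $l\ne m$ and a positive null model $w$ with constant $M$. Let $\mathcal A(\delta,\epsilon)$ consist of the models $w'$ with constant $2M$, on any product probability space $\Omega\times\Omega'$, such that
$$
\max_{k\in[L]}\|w'_k-w_k\|_\infty\le\delta,\qquad \Delta_{lm}(w')\ge\epsilon .
$$
Here $w_k$ is regarded as a function of the $\Omega$-coordinates.

**Theorem 2.5.** *There are $\delta_0,\epsilon_0>0$ and a finite set $\mathcal T_0$ of rooted trees, depending only on $w$ and $M$, such that the following holds for every sequence $\epsilon_n\in(0,\epsilon_0]$.*

*(a) If $\sqrt n\,(\rho_l\wedge\rho_m)\Lambda_n\epsilon_n^2\to\infty$, then for every dictionary $\mathcal T\supseteq\mathcal T_0$ we have $S_n\to\infty$ in probability, uniformly over $\mathcal A(\delta_0,\epsilon_n)$.*

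*(b) Suppose that $\sqrt n\,(\rho_l\wedge\rho_m)\Lambda_n\epsilon_n^2\to0$, and that either $\rho_{\max}\to0$ or $\liminf\Lambda_n>0$. Then there are $w^{(n)}\in\mathcal A(\delta_0,\epsilon_n)$ such that the laws of $(A_1,\dots,A_L)$ under $w$ and $w^{(n)}$ have total variation distance tending to zero.*

In case (a), a slowly growing critical value makes both error probabilities vanish. The dictionary only has to be large enough, and the degrees need not be known. In case (b), the two error probabilities of any test have sum tending to one, even if the test knows $w$. We call the order of $\epsilon_n^2$ that separates the two cases the *minimax rate* at $w$.

**Corollary 2.6.** *In the setting of Theorem 2.5, suppose that $\rho_k=\Theta(\rho)$ for all $k\in[L]$.*

*(a) If $s<\infty$, the minimax rate at $w$ is*
$$
\frac{1}{\sqrt n\,\rho\,(\rho\wedge1)^{s-1}} .
$$
*In particular, a fixed distance $\epsilon\le\epsilon_0$ is detectable if $n\rho\gg n^{1-1/(2s)}$ and undetectable if $n\rho\ll n^{1-1/(2s)}$. The dictionary of all rooted trees with at most $s$ vertices attains the rate. With this dictionary, $S_n/\hat\sigma_n$ is asymptotically $N(0,1)$ under $w$ whenever $n\rho\gg n^{1-1/(2s)}$.*

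*(b) If $s=\infty$ and $\rho\to0$, then even the distance $\epsilon_0$ is undetectable.*

It remains to compute the index. Consider kernels $w_l(x,y)\propto x^\top B_l\,y$, where $B_l$ is a symmetric $K\times K$ matrix with positive entries. Let $\pi$ be a probability vector on $[K]$. We take three standard laws for the position $x\in\mathbb R^K$.

- In the *block model*, $x=e_z$ is the coordinate vector of a label $z\sim\pi$.
- In the *degree-corrected block model*, $x=\vartheta e_z$. Here $\vartheta$ is independent of $z$ and has a given law with compact support in $(0,\infty)$.
- In the *mixed-membership model*, $x\sim\mathrm{Dirichlet}(\nu\pi)$ with $\nu>0$.

Let $r_L(t)$ be the number of rooted trees with at most $t$ vertices. Let $\kappa_{(K)}$ be the $K$th largest weight among all rooted trees, counted with multiplicity.

**Theorem 2.7.** *Every null model satisfies*
$$
\Lambda_n\le\kappa_{(K)},\qquad s\ge\min\{t: r_L(t)\ge K\}.
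$$
*In each of the three families, for Lebesgue almost every $(\pi,B_1,\dots,B_L)$, and almost every $\nu$ in the third family, both inequalities are equalities for all degrees.*

Paths in the densest colour show that $\kappa_{(K)}\ge(\rho_{\max}\wedge1)^{K-1}$. Passing to subsequences, we see that these generic models need no side condition in Theorem 2.5(b). Their minimax rate is $1/\{\sqrt n(\rho_l\wedge\rho_m)\kappa_{(K)}\}$ for all degrees satisfying (1).

For $t=1,\dots,5$, the values of $r_2(t)$ are $1,3,10,36,143$, and those of $r_3(t)$ are $1,4,19,101,596$. This gives Table 1. Since $r_L(2)=L+1$, the generic threshold is $n^{3/4}$ whenever $2\le K\le L+1$.

| Edges needed | $n^{1/2}$ | $n^{3/4}$ | $n^{5/6}$ | $n^{7/8}$ | $n^{9/10}$ |
|---|---|---|---|---|---|
| Rank $K$, two layers | 1 | 2–3 | 4–10 | 11–36 | 37–143 |
| Rank $K$, three layers | 1 | 2–4 | 5–19 | 20–101 | 102–596 |

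*Table 1. Thresholds for the generic models of Theorem 2.7, with layers of comparable density.*

**Example 2.1.** In rank one the single vertex is a tree basis, so $s=1$ and $\Lambda_n=1$. The minimax rate is $1/\{\sqrt n(\rho_l\wedge\rho_m)\}$. For positive models, the noise level found in [19] is therefore optimal, and it remains the right rate down to $\sqrt n$ edges.

**Example 2.2.** Every index $s\ge2$ occurs in rank two. On $[0,1]$ let $g(x)=x+\frac12$, and let $h$ be the shifted Legendre polynomial of degree $s-1$. Put
$$
w_l(x,y)=g(x)g(y)+c_lh(x)h(y),\qquad 0<|c_l|<\tfrac14 .
$$
We have $h\perp g^k$ for $k\le s-2$. By induction in (2), if $|\tau|\le s-1$, then $f_\tau$ is a positive multiple of $g^k$, where $k$ is the degree of the root. Hence $h\perp f_\tau$ for every tree with fewer than $s$ vertices. The single vertex and a star with $s$ vertices, rooted at its centre, form a tree basis. So the index is $s$.

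If instead $w_l=1+c_lh(x)h(y)$ with $\int h=0$, then every $f_\tau$ equals $1$ and the index is infinite. This includes the symmetric two-block model of [9].

**Example 2.3.** Take a generic block model with $K=3$, $L=2$ and $\rho_2\le\rho_1\le1$. Then $\Lambda_n=\rho_2\vee\rho_1^2$. As long as $\rho_1\le n^{-1/8}$, the second layer needs $n^{3/4}$ edges. Beyond that point the first layer helps, and the requirement falls to $\sqrt n/\rho_1^2$ edges.

Our results concern orders of magnitude and do not give sharp constants. The alternatives in the lower bound have rank $K$ but need not be $K$-block models. We make no optimality claim when $\Lambda_n\to0$ while some degree stays bounded away from zero.

## 3. Proof of main results

The constants $c,C>0$ may change from line to line. They depend only on $K,L,M,\mathcal T$, and in Section 3.3 also on $w$. We have $\|R_l\|\le M$. Moreover $\phi_l(x)=R_l^{-1}\int w_l(x,y)\phi_l(y)\,d\mu(y)$, so Bessel's inequality gives $\|\phi_l(x)\|\le M^2$. We set $Z_j=0$ for $j\notin J$.

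We begin with two lemmas. Theorem 2.3 is then proved before Theorem 2.2, which uses one of its estimates.

**Lemma 3.1.** *Let $\tau,\tau'\in\mathcal T$.*

*(i) $\mathbb EZ_j(\tau)^2\le C$ and $\mathbb EZ_j(\tau)^4\le C/\kappa(\tau)$.*

*(ii) If $|u|\le C$, then*
$$
\frac1n\sum_jZ_j(\tau)u(x_j)=2^{-|\tau|-1}\sqrt{\kappa(\tau)}\,\langle u,f_\tau\rangle+O_P(n^{-1/2}).
$$

*(iii) If $\rho_{\max}\le1$ and $\tau\ne\tau'$, then $\mathbb EZ_j(\tau)Z_j(\tau')\le C\sqrt{\rho_{\max}}$.*

*Proof.* Write $\kappa=\kappa(\tau)$ and $\bar\kappa=\prod_{e\in\tau}(\rho_e\vee1)$. Then $\rho^\tau=\kappa\bar\kappa$ and $Z_j(\tau)=N_j(\tau)/(\bar\kappa\sqrt\kappa)$.

Let $U$ be a connected coloured multigraph of bounded size with $v$ vertices. It has at least $v-1$ edges, and it has $O(n^{v-1})$ placements through a given node. So the expected number of its copies through that node is at most $C\rho^U$, where $\rho^U=\prod_{e\in U}\rho_e$. If $U$ is a union of $r$ copies of $\tau$, then
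$$
\rho^U=\prod_{e\in U}(\rho_e\wedge1)\prod_{e\in U}(\rho_e\vee1)\le\kappa\bar\kappa^{\,r}. \tag{4}
$$
Summing over the boundedly many overlap patterns gives $\mathbb EN_j(\tau)^r\le C\kappa\bar\kappa^r$ for $r=2,4$. This is (i).

For (ii), write $\sum_jN_j(\tau)u(x_j)$ as a sum over injective maps into $[n]$. Such a map has its image in $J$ with probability $2^{-|\tau|-1}$. The laws of the $x_i$ average to $\mu$, and only a fraction $O(1/n)$ of all maps fail to be injective. Hence the mean of the sum is
$$
2^{-|\tau|-1}n\rho^\tau\{\langle u,f_\tau\rangle+O(1/n)\}.
$$
Terms with disjoint images are independent. For overlapping images, the expected products total at most $Cn\kappa\bar\kappa^2$ in absolute value, by (4). The products of the expectations total at most $Cn(\rho^\tau)^2\le Cn\kappa\bar\kappa^2$. Thus the variance is at most $Cn\kappa\bar\kappa^2$. Dividing the sum by $n\bar\kappa\sqrt\kappa$ proves (ii).

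For (iii), let $U$ be a union of copies of $\tau$ and $\tau'$ with the same root. Since the two trees are not isomorphic, $U$ has more edges than one of them, say $\tau$. Then $\rho^U\le\rho_{\max}\rho^\tau$ and $\rho^U\le\rho^{\tau'}$. Hence $\rho^U\le(\rho_{\max}\rho^\tau\rho^{\tau'})^{1/2}$, which gives (iii). ∎

Let $\mathbb E_*$ denote expectation given the positions, the split and all edges inside $J$. Conditionally on these, the vectors $a_{ij}$, $(i,j)\in I\times J$, are independent. Put
$$
\alpha_{ij}=\mathbb E_*a_{ij},\qquad \bar a_{ij}=a_{ij}-\alpha_{ij},\qquad \zeta_r=\frac1n\sum_j\|Z_j\|^r .
$$
Lemma 3.1(i) gives $\zeta_2=O_P(1)$ and $\zeta_4=O_P(1/\kappa_{\min})$, where $\kappa_{\min}=\min_{\tau\in\mathcal T}\kappa(\tau)$. From the definition of $a_{ij}$,
$$
\mathbb E_*\|a_{ij}\|\le\frac{C\sqrt{\rho_{\max}}\,\|Z_j\|}{n},\qquad
\mathbb E_*\|a_{ij}\|^2\le\frac{C\|Z_j\|^2}{n},\qquad
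\mathbb E_*\|a_{ij}\|^4\le\frac{C\|Z_j\|^4}{n\rho_{\min}} . \tag{5}
$$
The same bounds hold for $\bar a_{ij}$.

Let $X$ be the matrix with rows $n^{-1/2}\sum_j\alpha_{ij}^\top$, $i\in I$. Let $\Phi_l$ have rows $n^{-1/2}\phi_l(x_i)^\top$, $i\in I$. Then
$$
X=[X_1,\dots,X_L],\qquad X_l=\sqrt{\rho_l}\,\Phi_lR_lY_l,\qquad Y_l=\frac1n\sum_j\phi_l(x_j)Z_j^\top . \tag{6}
$$

**Lemma 3.2.** *Let $W=\frac1n\sum_{i\in I}\sum_{j\ne k}\bar a_{ij}\bar a_{ik}^\top$. Then $\mathbb E_*\|W\|_F^2\le C\zeta_2^2/n$, and*
$$
\hat G=\hat H^\top\hat H+W+o_P(n^{-1/2}),\qquad \hat H=H\hat D. \tag{7}
$$
*Here $\hat D$ is diagonal with $\|\hat D-I_{Lq}\|=o_P(1)$, and $H$ satisfies $\operatorname{rank}H\le\operatorname{rank}X$ and $\|H-X\|=O_P(n^{-1/2})$.*

*Proof.* The terms of $W$ with different $(i,\{j,k\})$ are conditionally orthogonal. So (5) gives the bound on $W$.

Let $G$ be defined like $\hat G$, with $a_{ij}$ in place of $\hat a_{ij}$. Let $E$ have rows $n^{-1/2}\sum_j\bar a_{ij}^\top$. Expanding $a_{ij}=\alpha_{ij}+\bar a_{ij}$ gives
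$$
G=X^\top X+X^\top E+E^\top X+W-\frac1n\sum_{i,j}\big(\alpha_{ij}\alpha_{ij}^\top+\alpha_{ij}\bar a_{ij}^\top+\bar a_{ij}\alpha_{ij}^\top\big).
$$
By (5), the last term has conditional expected norm at most $C\zeta_2\rho_{\max}/n$. It is $o_P(n^{-1/2})$ by (1).

Let $P$ be the orthogonal projection onto the column space of $X$, and put $H=X+PE$. Then $\operatorname{rank}H\le\operatorname{rank}X$ and
$$
X^\top X+X^\top E+E^\top X=H^\top H-E^\top PE .
$$
Conditionally, $P$ is fixed and the rows of $E$ are independent and centred. Therefore
$$
\mathbb E_*\|PE\|_F^2\le\frac{C\zeta_2}{n}\sum_iP_{ii}\le\frac{C\zeta_2}{n}.
$$
This proves $\|H-X\|=O_P(n^{-1/2})$ and $G=H^\top H+W+o_P(n^{-1/2})$.

Finally, $\hat\rho_l/\rho_l$ has mean $1+O(1/n)$ and variance $O(1/n+1/(n\rho_l))$. So $\hat a_{ij}=\hat Da_{ij}$ for a diagonal matrix $\hat D$ tending to the identity in probability. Since $\hat G=\hat DG\hat D$ and $\|W\|=O_P(n^{-1/2})$, we obtain (7). ∎

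### 3.1. Proof of Theorem 2.3

Apply Lemma 3.1(ii) to the coordinates of $\phi_l$. By the definition of $\gamma_n$,
$$
\sigma_K(Y_l)\ge c\sqrt{\gamma_n}-O_P(n^{-1/2}). \tag{8}
$$
Chebyshev's inequality gives $\Phi_l^\top\Phi_m=\frac12\int\phi_l\phi_m^\top d\mu+o_P(1)$ for all $l,m$. Hence, if $n\gamma_n\to\infty$, then w.h.p. for every layer $l$,
$$
\sigma_K(\sqrt{\rho_l}\,R_lY_l)^2\ge c\rho_l\gamma_n,\qquad \sigma_K(X_l)^2\ge c\rho_l\gamma_n. \tag{9}
$$

**(a)** We have $\gamma_n\le C$ and $\Delta_{lm}\le1$. So $\Gamma_n\to\infty$ and (1) imply $n\gamma_n\to\infty$ and $n\Delta_{lm}^2\to\infty$.

The Gram matrix of the $2K$ coordinates of $(\phi_l,\phi_m)$ has eigenvalues $1\pm\cos\beta_k$, where the $\beta_k$ are the principal angles. Its $(K+1)$st largest eigenvalue is at least $\Delta_{lm}^2/2$. After normalization, its $K+1$ leading eigenvectors thus give orthonormal functions $g_1,\dots,g_{K+1}$ bounded by $C/\Delta_{lm}$.

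The variable $\frac1n\sum_{i\in I}g_k(x_i)g_{k'}(x_i)$ has mean $\frac12\mathbf 1\{k=k'\}$ and variance at most $C/(n\Delta_{lm}^2)=o(1)$. By the min–max principle,
$$
\sigma_{K+1}([\Phi_l,\Phi_m])^2\ge\Delta_{lm}^2/8\qquad\text{w.h.p.}
$$
By (6), $[X_l,X_m]$ is the product of $[\Phi_l,\Phi_m]$ and a block diagonal matrix with $2K$ rows. The smallest singular value of that matrix is controlled by (9). Thus w.h.p.
$$
\sigma_{K+1}(X)^2\ge\sigma_{K+1}([X_l,X_m])^2\ge c(\rho_l\wedge\rho_m)\gamma_n\Delta_{lm}^2=c\,\Gamma_n/\sqrt n .
$$
By Lemma 3.2, the same bound holds for $\hat H$ with a smaller constant. Weyl's inequality and (7) now give
$$
S_n\ge\sqrt n\,\sigma_{K+1}(\hat H)^2-O_P(1),
$$
so $S_n\ge c\Gamma_n$ w.h.p. Moreover, (5) implies
$$
\frac1n\sum_{i\in I}\sum_{j\ne k}\|a_{ij}\|^2\|a_{ik}\|^2=O_P(1), \tag{10}
$$
and hence $\hat\sigma_n=O_P(1)$.

**(b)** Again $n\gamma_n\to\infty$. By (7) and (9), $\lambda_K(\hat G_{ll})\ge c\rho_l\gamma_n$ w.h.p. So $\|\hat U_l\|^2=o_P(\sqrt n)$, and likewise for $m$. Let $\hat H_l$ be the $l$th block of columns of $\hat H$. By (6) and Lemma 3.2, there are $K\times K$ matrices $O_l,O_m$ such that, for $k,k'\in\{l,m\}$,
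$$
\hat H_k\hat U_k=\sqrt2\,\Phi_kO_k+o_P(1),\qquad
\hat U_k^\top\hat G_{kk'}\hat U_{k'}=(\hat H_k\hat U_k)^\top\hat H_{k'}\hat U_{k'}+o_P(1).
$$
For $k=k'$ the left side of the second identity is $I_K$. It follows that $O_k^\top O_k=I_K+o_P(1)$. Consequently
$$
\hat U_l^\top\hat G_{lm}\hat U_m=O_l^\top\Big(\int\phi_l\phi_m^\top d\mu\Big)O_m+o_P(1).
$$
The singular values of the integral are the cosines of the principal angles. ∎

### 3.2. Proof of Theorem 2.2

**(a)** Under $H_0$, the matrices $\Phi_l$ almost surely have a common column space. Hence $\operatorname{rank}\hat H\le\operatorname{rank}X\le K$. Weyl's inequality and (7) give $|S_n|\le Lq\sqrt n\|W\|+o_P(1)$. We have $\mathbb E\sqrt n\|W\|\le C\,\mathbb E\zeta_2\le C$, so Markov's inequality finishes the proof.

**(b)** We first isolate the leading term of $S_n$. By (1) and (3), $n\gamma_n\to\infty$ and $n\kappa_{\min}\to\infty$. By (3) and (9), $\sqrt n\,\sigma_K(X)^2\to\infty$ in probability. So $X$, $H$ and $\hat H$ have rank exactly $K$ w.h.p.

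Let $Q$ and $Q'$ be the orthogonal projections onto $\ker X$ and $\ker\hat H$. We have $\|H-X\|/\sigma_K(X)=o_P(1)$ and $\ker\hat H=\hat D^{-1}\ker H$. Hence $\|Q'-Q\|=o_P(1)$. Put
$$
W'=\hat G-\hat H^\top\hat H=W+o_P(n^{-1/2}).
$$
Since $\|W'\|/\sigma_K(\hat H)^2=o_P(1)$, the Davis–Kahan inequality gives $\|\hat Q-Q'\|=o_P(1)$.

The projection $\hat Q$ minimizes $\operatorname{tr}(P\hat G)$ among orthogonal projections $P$ of rank $Lq-K$. Also $\hat H^\top\hat H\succeq0$. Therefore
$$
\operatorname{tr}(\hat QW')\le\operatorname{tr}(\hat Q\hat G)\le\operatorname{tr}(Q'\hat G)=\operatorname{tr}(Q'W').
$$
Both outer terms equal $\operatorname{tr}(QW)+o_P(n^{-1/2})$. Thus
$$
S_n=\frac1{\sqrt n}\sum_{i\in I}\psi_i+o_P(1),\qquad \psi_i=\sum_{j\ne k}\bar a_{ij}^\top Q\,\bar a_{ik}. \tag{11}
$$
Conditionally, $Q$ is fixed and the $\psi_i$ are independent and centred. With $\Sigma_{ij}=\mathbb E_*\bar a_{ij}\bar a_{ij}^\top$, the leading term has conditional variance
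$$
v_n=\frac2n\sum_{i\in I}\sum_{j\ne k}\operatorname{tr}(Q\Sigma_{ij}Q\Sigma_{ik}).
$$

Next we show that $v_n\ge c$ w.h.p. Put $\Psi=\frac1n\sum_jZ_jZ_j^\top$. In both cases of the theorem, $\lambda_K(\Psi)\ge c$ w.h.p.

- If $\liminf\gamma_n>0$, this follows from (8) and $\sigma_K(Y_1)^2\le C\lambda_K(\Psi)$.
- If $\rho_{\max}\to0$, the off-diagonal entries of $\Psi$ are $o_P(1)$ by Lemma 3.1(iii). For the diagonal, use $N_j^2\ge N_j$ and Lemma 3.1(ii) with $u=1$. These give $\Psi_{\tau\tau}\ge2^{-|\tau|-1}\langle1,f_\tau\rangle-O_P((n\kappa_{\min})^{-1/2})$. Positivity gives $\langle1,f_\tau\rangle\ge M^{-|\tau|}$.

The layers are conditionally independent and the model is positive. Hence $\Sigma_i:=\sum_j\Sigma_{ij}\succeq c\,I_L\otimes\Psi$ for large $n$. The kernel of $Q$ has dimension $K$, and $L\ge2$. By eigenvalue interlacing,
$$
\operatorname{tr}(Q\Sigma_iQ\Sigma_i)=\|Q\Sigma_iQ\|_F^2\ge\lambda_{K+1}(\Sigma_i)^2\ge c\,\lambda_K(\Psi)^2 .
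$$
By (5), the terms with $j=k$ contribute at most $C\zeta_4/n=o_P(1)$ to this trace. Since $|I|/n\to1/2$ in probability, we conclude that $v_n\ge c$ w.h.p.

We now check Lyapunov's condition. In the expansion of $\mathbb E_*\psi_i^4$, a term vanishes unless each index occurs at least twice. No index occurs more than four times. The possible multiplicities are therefore $(4,4)$, $(4,2,2)$, $(3,3,2)$ and $(2,2,2,2)$. Put $m_r=\sum_j\mathbb E_*\|\bar a_{ij}\|^r$. Since $m_3^2\le m_2m_4$, we get $\mathbb E_*\psi_i^4\le C(m_2^2+m_4)^2$. By (5) and (3),
$$
\frac1{n^2}\sum_{i\in I}\mathbb E_*\psi_i^4\le\frac Cn\Big(\zeta_2^2+\frac{\zeta_4}{\rho_{\min}}\Big)^2
=O_P\Big(\frac1n+\frac1{n\rho_{\min}^2\kappa_{\min}^2}\Big)=o_P(1). \tag{12}
$$
Lyapunov's theorem, applied conditionally, and (11) show that $S_n/\sqrt{v_n}$ converges in distribution to $N(0,1)$.

It remains to compare $\hat\sigma_n^2$ with $v_n$. By (10) and $\|\hat D\hat Q\hat D-Q\|=o_P(1)$,
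$$
\hat\sigma_n^2=\frac2n\sum_{i\in I}\chi_i+o_P(1),\qquad \chi_i=\sum_{j\ne k}(a_{ij}^\top Qa_{ik})^2 .
$$
We have $\mathbb E_*a_{ij}a_{ij}^\top=\Sigma_{ij}+\alpha_{ij}\alpha_{ij}^\top$. So (5) shows that $\frac2n\sum_i\chi_i$ has conditional mean $v_n+O(\zeta_2^2\rho_{\max}/n)$. Moreover $\chi_i\le\sum_{j\ne k}\|a_{ij}\|^2\|a_{ik}\|^2$, which gives $\mathbb E_*\chi_i^2\le C(\zeta_2^2+\zeta_4/\rho_{\min})^2$. The $\chi_i$ are conditionally independent, so the conditional variance of $\frac2n\sum_i\chi_i$ is $o_P(1)$, as in (12). Hence $\hat\sigma_n^2/v_n\to1$ in probability. ∎

### 3.3. Proof of Theorem 2.5 and Corollary 2.6

We first show that only trees of bounded size matter.

**Lemma 3.3.** *There is an integer $b_0$, depending only on $w$, such that every $\Pi f_\tau$ is a linear combination of functions $\Pi f_\sigma$ with $|\sigma|\le b_0$ and $\mathbf k(\sigma)\le\mathbf k(\tau)$.*

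*Proof.* For $\mathbf a\in\mathbb N^L$, let $V(\mathbf a)=\operatorname{span}\{\Pi f_\sigma:\mathbf k(\sigma)\le\mathbf a\}$. Dickson's lemma states that every subset of $\mathbb N^L$ has finitely many minimal elements. Let $b_0$ bound the coordinate sums of the minimal elements of the sets $\{\mathbf a:\dim V(\mathbf a)\ge r\}$, $0\le r\le K$.

Given $\tau$, put $r=\dim V(\mathbf k(\tau))$ and take a minimal element $\mathbf a\le\mathbf k(\tau)$ of the $r$th set. Then $V(\mathbf a)\subseteq V(\mathbf k(\tau))$, and comparing dimensions shows that the two spaces are equal. ∎

Let $\mathcal T_0$ be the set of rooted trees with at most $b_0$ edges. By Lemma 3.3, any tree basis can be replaced by one inside $\mathcal T_0$, without lowering its least weight or raising its largest size. So, when $s<\infty$, both $\Lambda_n$ and $s$ are attained inside $\mathcal T_0$.

**Proof of Theorem 2.5(a).** There are finitely many tree bases in $\mathcal T_0$. Each satisfies $\sum_k\langle u,f_{\tau_k}\rangle^2\ge c\|u\|^2$ for all $u\in V$.

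Let $w'\in\mathcal A(\delta,\epsilon)$, and mark the objects of $w'$ with a prime. Then $\|f'_\tau-f_\tau\|_\infty\le C\delta$ for $\tau\in\mathcal T_0$. A unit vector $u'\in V'_k$ equals $T'_kg$ for some $g$ with $\|g\|\le2M$. It is therefore within $2M\delta$ of $T_kg\in V$. For a small $\delta=\delta_0$, each of the bases thus satisfies $\sum_k\langle u',f'_{\tau_k}\rangle^2\ge c/2$. Hence
$$
\gamma_n(w')\ge c\min_k\kappa(\tau_k)\qquad\text{for every tree basis contained in }\mathcal T\cap\mathcal T_0. \tag{13}
$$
If $\mathcal T\supseteq\mathcal T_0$, this gives $\gamma_n(w')\ge c\Lambda_n$. Theorem 2.3(a) holds along every sequence of models, so it gives the claim uniformly. ∎

**Proof of Theorem 2.5(b).** For each $n$, name the two layers so that $\rho_l\le\rho_m$. The functions $\Pi f_\tau$ with $\kappa(\tau)>\Lambda_n$ do not span $V$, since otherwise their trees would include a tree basis of least weight above $\Lambda_n$. As $R_l$ is invertible, there is a unit vector $v=v^{(n)}\in\mathbb R^K$ such that $u=v^\top R_l\phi_l$ satisfies
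$$
\langle u,f_\tau\rangle=0\qquad\text{whenever }\kappa(\tau)>\Lambda_n. \tag{14}
$$
Give each node an independent uniform sign $\xi\in\{-1,1\}$. Define $w^\epsilon$ by changing only layer $l$:
$$
\begin{aligned}
w^\epsilon_l\big((x,\xi),(y,\xi')\big)&=(\phi_l(x)+\epsilon\xi v)^\top R_l(\phi_l(y)+\epsilon\xi'v)\\
&=w_l(x,y)+\epsilon\xi u(y)+\epsilon\xi'u(x)+\epsilon^2\xi\xi'\,v^\top R_lv .
\end{aligned} \tag{15}
$$
This kernel integrates to one and is within $C\epsilon$ of $w_l$. The coordinates of $\phi_l+\epsilon\xi v$ have Gram matrix $I_K+\epsilon^2vv^\top\succeq I_K$. Hence the new operator has rank $K$, and its nonzero eigenvalues have modulus at least $1/M$. Its range is obtained from $V$ by replacing $v^\top\phi_l$ with $v^\top\phi_l+\epsilon\xi$. So $\Delta_{lm}(w^\epsilon)=\epsilon/\sqrt{1+\epsilon^2}$.

Choose $\epsilon_0$ so small that $w^\epsilon$ is a positive model with constant $2M$ and lies in $\mathcal A(\delta_0,\epsilon/2)$ for all $\epsilon\le2\epsilon_0$. Let $P_\epsilon$ be the law of $A=(A_1,\dots,A_L)$ under $w^\epsilon$. We must prove that $\mathrm{TV}(P_0,P_{2\epsilon_n})\to0$.

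*The case $\liminf\Lambda_n>0$.* Put $\epsilon=2\epsilon_n$, so that $n\rho_l^2\epsilon^4\to0$. Condition on $x_1,\dots,x_n$, and write the perturbation in (15) at the pair $(i,j)$ as $\epsilon h_{ij}(\xi)$. Each $h_{ij}$ is bounded, is centred, and depends only on $\xi_i$ and $\xi_j$. Let $\tilde\xi$ be an independent copy of $\xi$. The conditional $\chi^2$ divergence satisfies
$$
1+\chi^2=\mathbb E\prod_{i<j}\Big(1+\frac{\rho_l\epsilon^2}{n}c_{ij}h_{ij}(\xi)h_{ij}(\tilde\xi)\Big)
\le\mathbb E\exp\Big(\frac{\rho_l\epsilon^2}{n}\sum_{i<j}c_{ij}h_{ij}(\xi)h_{ij}(\tilde\xi)\Big),
$$
where $c_{ij}^{-1}=w_l(x_i,x_j)\{1-\rho_lw_l(x_i,x_j)/n\}\ge c$.

A centred function $f$ of independent variables with bounded differences $d_i$ satisfies $\mathbb Ee^f\le\exp(\sum_id_i^2/8)$; see [6]. For fixed $\tilde\xi$, the exponent above is centred and has $d_i\le C\rho_l\epsilon^2$. Thus $1+\chi^2\le\exp(Cn\rho_l^2\epsilon^4)\to1$, uniformly in the positions. This settles the case.

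*The case $\rho_{\max}\to0$.* This case takes five steps. We assume $\rho_{\max}\le1$ and put $\eta=\rho_l^2\Lambda_n^2$, so that $n\eta\epsilon_n^4\to0$. All estimates are uniform in $\epsilon\in[0,2\epsilon_n]$. We write $y_i=(x_i,\xi_i)$ and regard $A$ as a coloured multigraph, in which two parallel edges form a cycle.

*Step 1. The perturbation changes only the densities of rare trees.* For a tree $F$, let
$$
t_\epsilon(F)=\mathbb E\prod_{e=\{i,j\}\in F}w^\epsilon_e(y_i,y_j),
$$
where $w_e^\epsilon$ is the kernel of the colour of $e$. Put
$$
\mathcal B=\Big\{\mathbf a\in\mathbb N^L:\ \sum_ka_k\le2b_0+2,\ \ \rho^{\mathbf a}\le\eta\Big\}.
$$
We claim that
$$
|t_\epsilon(F)-t_0(F)|\le C^{|F|}\epsilon^2\ \mathbf 1\{\mathbf k(F)\ge\mathbf a\text{ for some }\mathbf a\in\mathcal B\}. \tag{16}
$$

Expand every edge of colour $l$ by (15). A term of the expansion is described by a set of *marks* $(i,e)$, where $i$ is an end of $e$ at which $e$ contributes the factor $\epsilon\xi_i$. The term without marks is $t_0(F)$. Any other term vanishes unless each vertex carries an even number of marks, and then it contains a factor $\epsilon^2$. There are at most $4^{|F|}$ terms. This gives the bound $C^{|F|}\epsilon^2$.

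Now consider a nonzero term that has marks. The *branch* of a mark $(i,e)$, with $e=\{i,j\}$, consists of $e$ and the component of $j$ in $F-e$. Call the mark *terminal* if no vertex of that component carries a mark.

Every branch contains the branch of a terminal mark. Indeed, if a vertex of the component carries a mark, it carries marks on two different edges. One of these edges points away from $i$, and its mark has a strictly smaller branch. Repeating this argument ends at a terminal mark.

Two marks at one vertex have edge-disjoint branches. Hence the term has two terminal marks with edge-disjoint branches. Let $\tau$ and $\tau'$ be their components, each rooted at the end of its marked edge. Integrating over the vertices of these components produces the factor $\langle u,f_\tau\rangle\langle u,f_{\tau'}\rangle$. This factor must be nonzero.

By Lemma 3.3, there is a tree $\sigma$ with $|\sigma|\le b_0$, $\mathbf k(\sigma)\le\mathbf k(\tau)$ and $\langle u,f_\sigma\rangle\ne0$. By (14), $\rho^\sigma\le\Lambda_n$. Choose $\sigma'$ for $\tau'$ in the same way. Let $\mathbf e_l$ be the $l$th coordinate vector. Then $\mathbf a=2\mathbf e_l+\mathbf k(\sigma)+\mathbf k(\sigma')$ belongs to $\mathcal B$, and $\mathbf a\le\mathbf k(F)$. This proves (16).

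*Step 2. The network is a forest.* There are at most $(4L)^k$ trees with $k$ edges. Let $\mathcal C$ be the component of node 1. Counting copies of a tree $F$ through node 1 gives
$$
P_\epsilon(\mathcal C\cong F)\le C^{|F|+1}\rho^F. \tag{17}
$$
A component that is not a tree contains a spanning tree and one more edge. The same count therefore gives, for $k\ge1$,
$$
P_\epsilon(\mathcal C\text{ has }k+1\text{ nodes and is not a tree})\le(C\rho_{\max})^{k+1}/n. \tag{18}
$$
Summing over $k$ and over the nodes shows that $A$ is a forest with probability $1-O(\rho_{\max}^2)$.

*Step 3. The likelihood nearly factorizes over components.* Let $g_\epsilon=\sum_k\rho_kT^\epsilon_k1$ and $\bar\rho=\sum_k\rho_k$. For each potential coloured edge $e$, let $p_e$ be its probability given $y=(y_1,\dots,y_n)$. Write $w_k^\epsilon=(\phi_k^\epsilon)^\top R_k^\epsilon\phi_k^\epsilon$ as in Definition 2.1, and put
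$$
\Xi_k=n^{-1/2}\sum_i\{\phi^\epsilon_k(y_i)-\mathbb E\phi^\epsilon_k(y_i)\}.
$$
Expanding the quadratic form around its mean gives
$$
\sum_ep_e=\sum_ig_\epsilon(y_i)-\frac{n\bar\rho}{2}+\frac12\sum_k\rho_k\Xi_k^\top R_k^\epsilon\Xi_k+O(\rho_{\max}).
$$
The error term comes from the omitted diagonal pairs.

A forest has fewer than $n$ edges, so $\sum_{e\in A}p_e=O(\rho_{\max})$. Also $\sum_ep_e^2=O(\rho_{\max}^2)$. Hence, for every forest $A$,
$$
\prod_{e\in A}p_e\prod_{e\notin A}(1-p_e)=e^{\,r}\,e^{n\bar\rho/2}\prod_{e\in A}p_e\prod_ie^{-g_\epsilon(y_i)},
\qquad |r|\le C\rho_{\max}\Big(1+\sum_k\|\Xi_k\|^2\Big). \tag{19}
$$
Define a finite measure $\tilde P_\epsilon$ on forests by dropping the factor $e^r$ and averaging over $y$. The $y_i$ are independent, so
$$
\tilde P_\epsilon(A)=e^{n\bar\rho/2}\prod_{e\in A}\frac{\rho_e}{n}\prod_{F}\tilde t_\epsilon(F),\qquad
\tilde t_\epsilon(F)=\mathbb E\prod_{e=\{i,j\}\in F}w_e^\epsilon(y_i,y_j)\prod_{i\in F}e^{-g_\epsilon(y_i)} .
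$$
Here $F$ runs over the components of $A$, including isolated nodes.

By Hoeffding's inequality, $\mathbb E\exp(c\sum_k\|\Xi_k\|^2)\le C$. The bound in (19) then gives $\mathbb E\big[|e^{-r}-1|;\,A\text{ is a forest}\big]=O(\rho_{\max})$. Together with Step 2, this shows
$$
\sum_A|\tilde P_\epsilon(A)-P_\epsilon(A)|=O(\rho_{\max}). \tag{20}
$$
Put $\theta(F)=\log\{\tilde t_\epsilon(F)/\tilde t_0(F)\}$. For any multigraph $A$, let $\ell_\epsilon(A)$ be the sum of $\theta(F)$ over its tree components. Then $\tilde P_\epsilon=e^{\ell_\epsilon}\tilde P_0$.

*Step 4. The function $\ell_\epsilon$ concentrates.* Expand $\exp(-\sum_{i\in F}g_\epsilon(y_i))$ in its power series. This gives
$$
\tilde t_\epsilon(F)=\sum_{j\ge0}\frac{(-1)^j}{j!}\sum_{F^+}\rho^{\mathbf k(F^+)-\mathbf k(F)}\,t_\epsilon(F^+).
$$
The inner sum runs over the $\{L(|F|+1)\}^j$ ways of attaching an ordered list of $j$ coloured leaves to vertices of $F$. Define
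$$
\omega(F)=\max_{\mathbf a\in\mathcal B}\rho^{(\mathbf a-\mathbf k(F))_+},
$$
with $\omega=0$ if $\mathcal B$ is empty.

By (16), $t_\epsilon(F^+)\ne t_0(F^+)$ forces $\rho^{\mathbf k(F^+)-\mathbf k(F)}\le\omega(F)$. Summing the series gives
$$
|\tilde t_\epsilon(F)-\tilde t_0(F)|\le C^{|F|}e^{CL(|F|+1)}\epsilon^2\omega(F).
$$
By positivity, $\tilde t_\epsilon(F)$ and $\tilde t_0(F)$ are at least $c^{|F|+1}$. Therefore
$$
|\theta(F)|\le C^{|F|+1}\epsilon^2\omega(F). \tag{21}
$$
The function $\omega$ is at most one, and it does not increase on passing to a subtree. Furthermore,
$$
\rho^F\omega(F)=\max_{\mathbf a\in\mathcal B}\rho^{\mathbf a\vee\mathbf k(F)}\le\eta\,\rho_{\max}^{(|F|-2b_0-2)_+}. \tag{22}
$$

We use the Efron–Stein inequality [6]: if $f$ is a function of independent variables and $f_i$ does not depend on the $i$th of them, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$. Let the $i$th variable consist of $y_i$ and the uniform variables that decide the edges between $i$ and the nodes $j<i$. The graph $A-i$, with node $i$ deleted, does not depend on it. By exchangeability,
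$$
\operatorname{Var}\ell_\epsilon(A)\le n\,\mathbb E\{\ell_\epsilon(A)-\ell_\epsilon(A-1)\}^2 .
$$
The difference involves only $\mathcal C$ and the components of $\mathcal C-1$. If $\mathcal C\cong F$ is a tree, (21) bounds the difference by $C^{|F|+1}\epsilon^2\omega(F)$. If $\mathcal C$ has $k+1$ nodes and is not a tree, (21) bounds it by $C^{k+1}$. By (17), (18) and (22), under both $P_0$ and $P_\epsilon$,
$$
\operatorname{Var}\ell_\epsilon(A)\le n\epsilon^4\eta\sum_{k\ge0}C^{k+1}\rho_{\max}^{(k-2b_0-2)_+}+\sum_{k\ge1}(C\rho_{\max})^{k+1}
\le C\big(n\eta\epsilon_n^4+\rho_{\max}^2\big)\to0. \tag{23}
$$

*Step 5. Concentration forces the two laws together.* Suppose that $\mathrm{TV}(P_0,P_{2\epsilon_n})\ge d$ along a subsequence, for some $d\in(0,1)$. For fixed $n$, the map $\epsilon\mapsto\mathrm{TV}(P_0,P_\epsilon)$ is continuous and vanishes at zero. We may therefore choose $\epsilon=\epsilon(n)\le2\epsilon_n$ with $\mathrm{TV}(P_0,P_\epsilon)=d$.

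We have $1-d=\sum_AP_0(A)\wedge P_\epsilon(A)$. By (20) and $\tilde P_\epsilon=e^{\ell_\epsilon}\tilde P_0$,
$$
1-d=\mathbb E_0\big(1\wedge e^{\ell_\epsilon}\big)+o(1)=\mathbb E_\epsilon\big(1\wedge e^{-\ell_\epsilon}\big)+o(1).
$$
The function $z\mapsto1\wedge e^z$ is Lipschitz. So (23) allows us to replace $\ell_\epsilon$ by its mean in each expectation. It follows that, in probability,
$$
\ell_\epsilon\to\log(1-d)<0\ \text{ under }P_0,\qquad
\ell_\epsilon\to-\log(1-d)>0\ \text{ under }P_\epsilon .
$$
The event $\{\ell_\epsilon>0\}$ then shows that $\mathrm{TV}(P_0,P_\epsilon)\to1$. This contradicts $d<1$. ∎

**Proof of Corollary 2.6.** Let $s<\infty$. Every tree basis contains a tree with at least $s-1$ edges, and some tree basis in $\mathcal T_0$ contains no larger tree. Hence $\Lambda_n=\Theta((\rho\wedge1)^{s-1})$.

Every subsequence has a further subsequence on which either $\rho\to0$ or $\rho$ is bounded away from zero. On each of these the side condition of Theorem 2.5(b) holds. This gives the lower bound.

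Now take the dictionary of all rooted trees with at most $s$ vertices. By (13), $\gamma_n$ is at least a constant multiple of $\Lambda_n$, both at $w$ and on $\mathcal A(\delta_0,\epsilon_n)$. Theorem 2.3(a) gives the upper bound. We also have $\kappa_{\min}=\Theta(\Lambda_n)$. So (3) holds when $n\rho\gg n^{1-1/(2s)}$, and Theorem 2.2(b) applies along the same subsequences.

If $s=\infty$, then $\Lambda_n=0$, and part (b) follows from Theorem 2.5(b) with $\epsilon_n=\epsilon_0$. ∎

### 3.4. Proof of Theorem 2.7

A tree basis consists of $K$ distinct trees. This gives both inequalities.

For the equalities, call a set of rooted trees *closed* if, together with $\tau$, it contains every $\sigma$ with $\mathbf k(\sigma)\le\mathbf k(\tau)$ and $|\sigma|<|\tau|$. Select $K$ trees in order of decreasing weight, breaking ties in favour of smaller trees. This is possible: if $\rho_{\max}<1$, only finitely many trees exceed any positive weight, and otherwise infinitely many trees have weight one. The selected set is closed, and its least weight is $\kappa_{(K)}$. Likewise, any $K$ smallest trees form a closed set.

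There are countably many closed sets of size $K$. It is therefore enough to show that each of them is a tree basis for almost all parameters. Fix a closed set $\{\tau_1,\dots,\tau_K\}$, numbered by nondecreasing size.

For almost all parameters, $\pi$ is positive and every $B_l$ is invertible. The model is then positive for some $M$, and $V$ is spanned by the coordinates of $x$. Normalizing the kernels multiplies each $f_\tau$ by a positive constant, so we may ignore the normalization.

*The block model.* Here $T_l$ is the matrix $B_l\operatorname{diag}(\pi)$, and $V$ is the space of all functions of the label. Our set is a tree basis exactly when
$$
\mathcal D(T_1,\dots,T_L)=\det\big[f_{\tau_k}(a)\big]_{k,a\in[K]}\ne0 .
$$
Through (2), $\mathcal D$ is a polynomial defined on all $L$-tuples of $K\times K$ matrices. We first find a point at which it does not vanish.

Let $E_l(a,b)$ count the children of the root of $\tau_a$ that are joined to it by colour $l$ and carry a subtree isomorphic to $\tau_b$. By closedness, every subtree carried by a child is some $\tau_b$ with $b<a$. So $E_l$ is strictly lower triangular.

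At $T_l=E_l$, induction in (2) shows that $f_\tau(a)$ is the number $\hom(\tau,\tau_a)$ of maps from $\tau$ to $\tau_a$ that preserve the root, the parent relation and the colours. The image of such a map from $\tau_k$ is a rooted subtree of $\tau_a$. Either it is isomorphic to $\tau_k$, or it is smaller and has no more edges of any colour. In both cases it belongs to our set. Hence
$$
\hom(\tau_k,\tau_a)=\sum_{b=1}^K\operatorname{sur}(\tau_k,\tau_b)\operatorname{sub}(\tau_b,\tau_a).
$$
Here $\operatorname{sur}$ counts the surjective maps, and $\operatorname{sub}(\tau_b,\tau_a)$ counts the subtrees of $\tau_a$ that contain its root and are isomorphic to $\tau_b$ as rooted trees. The first matrix is lower triangular, the second is upper triangular, and both have positive diagonals. Thus $\mathcal D(E_1,\dots,E_L)\ne0$.

The matrices $E_l$ do not come from an undirected model, but they are limits of matrices $B_l\operatorname{diag}(\pi)$ with $B_l$ symmetric. For $t>0$, take
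$$
\pi_a\propto t^a,\qquad B_l(a,a)=0,\qquad B_l(a,b)=B_l(b,a)=E_l(a,b)/\pi_b\quad(a>b).
$$
For $a>b$ we then have $T_l(a,b)=E_l(a,b)$ and $T_l(b,a)=t^{a-b}E_l(a,b)$. So $T_l\to E_l$ as $t\to0$.

It follows that $\mathcal D(B_1\operatorname{diag}\pi,\dots,B_L\operatorname{diag}\pi)$ is a nonzero polynomial on the affine space of symmetric matrices $B_l$ and vectors $\pi$ with sum one. Its zero set has Lebesgue measure zero, in particular within the admissible parameters.

*The other two families.* In general, our set is a tree basis exactly when the $K$ vectors $\mathbb E[x f_{\tau_k}(x)]$ are linearly independent.

In the degree-corrected model, $\vartheta$ is independent of the label. Each of these vectors is therefore the block model vector multiplied by a product of positive moments of $\vartheta$. Linear independence is unaffected.

In the mixed-membership model, the moments of $x$ are rational functions of $\nu$, and they converge to the moments of $e_z$ as $\nu\to0$. Fix $(\pi,B_1,\dots,B_L)$ for which the block model determinant is nonzero. The mixed-membership determinant is then a rational function of $\nu$ with a nonzero limit at zero. It vanishes for only finitely many $\nu$. ∎
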